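\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\DeclareMathOperator*{\argmax}{arg\,max}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\Vol}{Vol}
\DeclareMathOperator{\Proj}{Proj}
\newcommand{\dic}{\mathrm{dic}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\T}{^{\intercal}}

\title{A proof of exact imitation in an optimal number of iterations\\ for Wasserstein inverse reinforcement learning}
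\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For multi-objective optimization with $d$ objectives and lexicographic tie-breaking, we prove that a cutting plane form of Wasserstein inverse reinforcement learning reproduces the expert's actions exactly, with no uniqueness, margin or genericity assumption. It needs $O(d\log(2dR))$ iterations for arbitrary compact action sets if the expert's weight is proportional to an integer vector of size $R$. It needs $O(d^2\log(2dB))$ iterations for every real weight in the simplex if the directions leaving the expert's actions are generated by integer vectors of size $B$.

Moreover, we prove that both bounds are optimal up to a constant factor for $R,B\ge d$, even among randomized learners. Without such hypotheses, no learner can guarantee even approximate imitation.
\end{abstract}

\section{Introduction}

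Many planning tasks are automated by maximizing a weighted sum of several criteria. A hospital roster, for instance, trades the wishes of the staff against an even workload. The weights are hard to set by hand, whereas rosters drawn up by an experienced planner are easy to obtain. One would like to find weights for which the optimizer returns those same rosters. Each trial of a weight costs a run of the optimizer, so the number of trials matters.

Inverse reinforcement learning (IRL) \cite{NR00,AN04} infers a reward function from demonstrations. Wasserstein IRL (WIRL), due to Eto, is a version suited to multi-objective optimization. Kitaoka and Eto proved that its projected subgradient algorithm converges \cite{KE23a}. They then proved an imitation theorem \cite[Theorem 5.2]{KE23b}: if ties are broken lexicographically, the learner's actions equal the expert's exactly when the subgradient vanishes. That theorem allows arbitrary compact action sets and arbitrary ties. It does not say that the subgradient ever vanishes, and they left finite termination as an open question.

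Kitaoka later proved finite termination for mixed integer linear programs \cite{Kit24}, with explicit bounds for integer linear programs \cite{Kit26a,Kit26b}. These results require finitely many extreme actions and a unique optimal action for the expert. Thus they exclude the ties that the lexicographic order was introduced to handle. For general integer programs their iteration bounds are exponential in the number $d$ of objectives.

In this paper we allow ties and determine the number of iterations. We prove the following.
\begin{enumerate}
\item One deterministic learner attains exact imitation in $O(d\log(2dR))$ iterations for rational weights of size $R$ and arbitrary compact action sets. The same learner needs $O(d^2\log(2dB))$ iterations for arbitrary real weights in the simplex and integer directions of size $B$ (Theorem~\ref{thm:upper}). Neither bound depends on the number of demonstrations.
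\item Every randomized learner needs $\Omega(d\log R)$ and $\Omega(d^2\log B)$ iterations, respectively. Restricting to integer-valued objectives of large range saves at most a factor $O(\log d)$. In the full generality of \cite{KE23b}, every learner can be kept at Wasserstein distance at least $1$ forever (Theorem~\ref{thm:lower}).
\item The original subgradient algorithm imitates the actions asymptotically, on average, for all compact action sets and all interior weights. For a boundary weight it can fail forever on three integer actions (Theorem~\ref{thm:psg} and Proposition~\ref{prop:fail}).
\end{enumerate}

In \S\ref{sec:wirl} and \S\ref{sec:moo} we recall WIRL and its form for multi-objective optimization. In \S\ref{sec:upper} we prove the upper bounds, and in \S\ref{sec:lower} the lower bounds. In \S\ref{sec:psg} we treat the subgradient algorithm. In \S\ref{sec:related} we compare with earlier work and identify the techniques we borrow.

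\section{Wasserstein inverse reinforcement learning}\label{sec:wirl}

We follow \cite{KE23b}. Let the space of states $\mathcal S$ be a subset of an inner product space, and let $\mathcal S\times\R^d$ be the space of trajectories. We are given the expert's trajectories $\tau_E^{(n)}=(s^{(n)},a^{(n)})$, $n=1,\dots,N$. A generator $g_\phi$, with parameter $\phi\in\Phi$, maps a state to a trajectory. Put
\[
\PP_E:=\frac1N\sum_{n=1}^N\delta_{\tau_E^{(n)}},\qquad
\PP_\phi:=\frac1N\sum_{n=1}^N\delta_{g_\phi(s^{(n)})}.
\]
The aim of WIRL is to minimize over $\phi\in\Phi$ the Wasserstein distance
\[
W(\PP_E,\PP_\phi)=\sup_{r\ 1\text{-Lipschitz}}\ \frac1N\sum_{n=1}^N\bigl(r(\tau_E^{(n)})-r(g_\phi(s^{(n)}))\bigr).
\]
It satisfies
\begin{equation}\label{eq:W}
W(\PP_E,\PP_\phi)\le\frac1N\sum_{n=1}^N\|\tau_E^{(n)}-g_\phi(s^{(n)})\|,
\end{equation}
with equality if $N=1$.

\section{WIRL for multi-objective optimization}\label{sec:moo}

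Let $\Phi\subset\R^d$ be closed and convex. The main example is the probability simplex $\Delta^{d-1}$. For each state $s$ let $X(s)$ be a non-empty compact set of decisions, and let $h$ be a continuous map from decisions to $\R^d$. The solver and the generator are
\[
a(\phi,s):=\min_{\dic}\ \argmax_{a\in h(X(s))}\phi\T a,\qquad g_\phi(s):=(s,a(\phi,s)).
\]
Here $u<_{\dic}w$ means that the first non-zero entry of $w-u$ is positive. Write $u\succ_\phi w$ if $\phi\T u>\phi\T w$, or if $\phi\T u=\phi\T w$ and $u<_{\dic}w$. This is a translation-invariant total order, unchanged when $\phi$ is multiplied by a positive number. The action $a(\phi,s)$ is the $\succ_\phi$-greatest element of $h(X(s))$. It is reached by passing successively to faces of $\conv h(X(s))$, so it is an extreme point of that set.

As in \cite{KE23b}, we assume throughout that $a^{(n)}=a(\phi_0,s^{(n)})$ for all $n$, for some unknown $\phi_0\in\Phi$. We put
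\[
A_n:=h(X(s^{(n)}))-a^{(n)},\qquad v_n(\phi):=a(\phi,s^{(n)})-a^{(n)}\in A_n,\qquad
\xi(\phi):=\frac1N\sum_{n=1}^Nv_n(\phi).
\]
We say that $\phi$ \textbf{imitates} the expert if $v_n(\phi)=0$ for all $n$. The vector $\xi(\phi)$ is a subgradient of the convex loss $F(\phi):=\phi\T\xi(\phi)\ge0$. Intention learning, as defined in \cite{KE23a,KE23b}, is the iteration
\begin{equation}\label{eq:psg}
\phi_{k+1}=\Proj_\Phi\bigl(\phi_k-\alpha_k\xi(\phi_k)\bigr),\qquad
\alpha_k>0,\quad\alpha_k\to0,\quad\sum_k\alpha_k=\infty .
\end{equation}

\begin{proposition}[{\cite[Theorem 5.2]{KE23b}}]\label{prop:KE}
For $\phi\in\Phi$, the following are equivalent: (1) $\xi(\phi)=0$; (2) $\phi$ imitates the expert; (3) $W(\PP_E,\PP_\phi)=0$.
\end{proposition}

These conditions imply $F(\phi)=0$, that is, imitation of the reward values. The converse is false because of ties. To ask how soon the conditions can be reached, we allow any rule in place of \eqref{eq:psg}.

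\begin{definition}
A \textbf{learner} knows $\Phi$ and the expert's trajectories. In iteration $k=1,2,\dots$ it chooses $\phi_k\in\Phi$ and receives $a(\phi_k,s^{(n)})$ for $n=1,\dots,N$. The choice is a measurable function of the earlier answers and possibly of a random seed. The learner has no other access to $h$ and $X$. We denote by $K$ the first $k$ for which $\phi_k$ imitates the expert, with $K=\infty$ if there is none.
\end{definition}

\section{Exact imitation concerning action}\label{sec:upper}

For an integer $B\ge1$, a vector has \textbf{size $B$} if it lies in $\Z^d\cap[-B,B]^d$. A polyhedron has size $B$ if it equals $\{\psi\mid M\psi\le w\}$, where all entries of $M$ and $w$ are integers in $[-B,B]$. The simplex has size $1$. We write $\R_{>0}\Phi$ for the convex set of positive multiples of elements of $\Phi$, and $\log$ for the natural logarithm. The centroid of a polytope is taken with respect to the volume in its affine hull.

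\begin{algorithm}[ht]
\caption{Intention learning with cutting planes}\label{alg:cut}
\begin{algorithmic}[1]
\FOR{stage $i=0,1,2,\dots$}
\STATE $\rho\leftarrow(2d)^{2^i}$, \quad $U\leftarrow\Z^d\cap[-\rho,\rho]^d\cap\R_{>0}\Phi$
\WHILE{$U\ne\emptyset$}
\STATE let $z$ be the centroid of $\conv U$, and let $\phi\in\Phi$ be a positive multiple of $z$
\STATE run the solver at $\phi$; if $\phi$ imitates the expert, return $\phi$
\STATE choose $n$ with $v:=v_n(\phi)\neq0$, and set $U\leftarrow\{u\in U\mid u\T v<z\T v\}$
\ENDWHILE
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:upper}
In the setting of \S\ref{sec:moo}, Algorithm~\ref{alg:cut} returns $\phi\in\Phi$ with $W(\PP_E,\PP_\phi)=0$ in each of the following cases.
\begin{enumerate}
\item[(1)] If $\phi_0$ is a positive multiple of a vector of size $R$, then $K\le36\,d\log(2dR)$.
\item[(2)] Suppose that $\Phi$ is a polyhedron of size $B$ and that, for each $n$, the convex cone generated by $A_n$ is generated by vectors of size $B$. Then $K\le72\,d^2\log(2dB)$, whatever $\phi_0\in\Phi$ is.
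\end{enumerate}
\end{theorem}

The algorithm is not told $R$ or $B$. Case (1) puts no restriction on the action sets, so it includes quadratic and other nonlinear programs. Case (2) includes integer-valued objectives whose range is at most $B$. It also includes action polytopes whose edges are parallel to vectors of size $B$. An example is a bounded linear program with $h(x)=x$, a totally unimodular matrix and an arbitrary real right-hand side; there $B=1$.

The first lemma puts the tie-breaking argument of \cite{KE23b} in a form that gives a strict cut, even at a point where $F=0$.

\begin{lemma}\label{lem:cut}
Let $\phi,\psi\in\R^d$. If $v:=v_n(\phi)\ne0$ and $v_n(\psi)=0$, then $\psi\T v\le0\le\phi\T v$ and $\psi\T v<\phi\T v$.
\end{lemma}

\begin{proof}
We have $v\succ_\phi0$ and $0\succ_\psi v$, which gives the weak inequalities. If both were equalities, we would have $v<_{\dic}0$ and $0<_{\dic}v$.
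\end{proof}

With ties, the imitating weights may form a single point, so their volume is of no use. We measure progress against the lattice instead. Let $P$ be a non-empty polytope of dimension $r$ with vertices in $\Z^d$, and let $\Lambda_P:=\Z^d\cap\operatorname{span}(P-P)$. Its normalized volume is
\[
\Vol(P):=r!\,\vol_r(P)/\det\Lambda_P,
\]
with $\Vol(P)=1$ for a point.

\begin{lemma}\label{lem:vol}
If $P'\subset P$ are non-empty polytopes with vertices in $\Z^d$, then $1\le\Vol(P')\le\Vol(P)$.
\end{lemma}

\begin{proof}
The second inequality is clear if the dimensions agree. Otherwise take a vertex $p$ of $P$ outside the affine hull of $P'$, and put $P'':=\conv(P'\cup\{p\})$. A basis of $\Lambda_{P'}$ extends to a basis of $\Lambda_{P''}$. In these coordinates $P''$ is a pyramid over $P'$ of integer height $t\ge1$, so $\Vol(P'')=t\Vol(P')$. Induction on $\dim P-\dim P'$ proves the second inequality. Applying it to a vertex of $P'$ proves the first.
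\end{proof}

\begin{proposition}[Gr\"unbaum \cite{Gru60}]\label{prop:gru}
Let $P$ be a polytope of dimension $r$ with centroid $z$, and suppose that $u\mapsto u\T v$ is not constant on $P$. Then $\vol_r\{u\in P\mid u\T v\le z\T v\}\le(1-1/e)\vol_r(P)$.
\end{proposition}

Below we use $1/\log\frac e{e-1}<2.2$.

\begin{lemma}\label{lem:witness}
Under the hypotheses of Theorem~\ref{thm:upper}\,(2), some vector of size $(2dB)^d$ in $\R_{>0}\Phi$ imitates the expert.
\end{lemma}

\begin{proof}
Write $\Phi=\{\psi\mid M\psi\le w\}$ with data of size $B$. Let $V_n$ be a set of vectors of size $B$ that generates the same cone as $A_n$. Choose signs $\epsilon_i\in\{\pm1\}$ with $\epsilon_i\phi_{0,i}\ge0$. The inequalities
\[
M\psi\le tw,\qquad t\ge0,\qquad\epsilon_i\psi_i\ge0\ \ (1\le i\le d),\qquad\psi\T v\le0\ \ \bigl(v\in\textstyle\bigcup_nV_n\bigr)
\]
define a pointed polyhedral cone of pairs $(\psi,t)\in\R^{d+1}$, which contains $(\phi_0,1)$. By Cramer's rule, each extreme ray has a generator of size $d!B^d$. By Carath\'eodory's theorem, $(\phi_0,1)$ is a combination, with positive coefficients, of at most $d+1$ such generators. Let $(z,t)$ be the sum of these generators. Its entries are integers of absolute value at most $(d+1)!B^d\le(2dB)^d$.

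An inequality of the system is tight at $(z,t)$ if and only if it is tight at all these generators, that is, if and only if it is tight at $(\phi_0,1)$. Hence $t>0$, $z/t\in\Phi$, and $z\T v$ has the same sign as $\phi_0\T v\le0$ for every $v\in V_n$. Each $a\in A_n$ is a non-negative combination of $V_n$. So $z\T a\le0$, with equality exactly when $\phi_0\T a=0$. Thus $z$ and $\phi_0$ have the same maximizers on $A_n$, and therefore the same lexicographically least maximizer.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:upper}}]
We first bound the length of a stage. By Lemma~\ref{lem:vol}, the polytope $P=\conv U$ starts with $\Vol(P)\le\Vol([-\rho,\rho]^d)\le(2d\rho)^d$. Moreover, $\Vol(P)$ never increases and is at least $1$ while $U\neq\emptyset$.

Consider an iteration that is not the last of its stage. Some $u\in U$ survives the cut, so $u\T v<z\T v$, and Proposition~\ref{prop:gru} applies. Therefore either $\dim P$ drops, which happens at most $d$ times, or $\Vol(P)$ is multiplied by at most $1-1/e$. As $\rho\ge2d$, the number of iterations in the stage is at most
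\[
1+d+3d\log(2d\rho)\le9d\log\rho .
\]

Now suppose that a vector $z_0\in\R_{>0}\Phi$ of size $R$ imitates the expert. Consider the first stage with $\rho\ge R$, if it is reached; it has $\rho\le(2dR)^2$. In this stage $z_0\in U$ initially. By Lemma~\ref{lem:cut}, applied to $z$ and $z_0$, no cut removes $z_0$. Hence the stage ends by returning an imitating weight. Since $\log\rho$ doubles from stage to stage,
\[
K\le18d\log\rho\le36d\log(2dR).
\]
This proves (1). For (2), Lemma~\ref{lem:witness} lets us take $R=(2dB)^d$, and then $2dR\le(2dB)^{2d}$.
\end{proof}

Algorithm~\ref{alg:cut} handles an exponentially large set $U$. For integer-valued objectives, and somewhat more generally, it is enough to keep a list of linear inequalities.

\begin{proposition}\label{prop:cog}
Let $d\ge2$ and let $\Phi$ be a polytope of size $B$. Suppose that every extreme point of every $\conv A_n$ is a positive multiple of a vector of size $B$. Put $P_1:=\Phi$ and let $\phi_k$ be the centroid of $P_k$. If $v:=v_n(\phi_k)\ne0$ for some $n$, choose one such $n$ and put $P_{k+1}:=\{\psi\in P_k\mid\psi\T v\le0\}$. Then $K\le1+d+9d^2\log(dB)$.
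\end{proposition}

\begin{proof}
Every $P_k$ has size $B$ and contains $\phi_0$. Let $H:=(dB)^d$. For a polytope $P$ of size $B$ and dimension $r$, put $\Psi(P):=H^{2r}\vol_r(P)$, which is $1$ for a point. By Cramer's rule, each vertex of $P$ is a vector of size $H$ divided by a positive integer at most $H$. So the diameter of $P$ is at most $2\sqrt dH\le H^2$, and $\Psi(P)\le H^{4d}$.

Let $P'$ be a facet of $P$. The inequality defining $P'$ has slack at least $1/H$ at some vertex of $P$. This vertex has distance at least $1/(H\sqrt dB)$ from the affine hull of $P'$. The pyramid formula gives
\[
\vol_{r-1}(P')\le d^{3/2}BH\vol_r(P)\le H^2\vol_r(P).
\]
Hence $\Psi$ does not increase on passing to a face. In particular $\Psi(P)\ge1$.

Suppose that $\phi_k$ does not imitate the expert. By Lemma~\ref{lem:cut}, $\phi_0\T v<\phi_k\T v$ and $\phi_k\T v\ge0$. If $\psi\T v<0$ somewhere on $P_k$, then $\dim P_{k+1}=\dim P_k$, and Proposition~\ref{prop:gru} gives $\Psi(P_{k+1})\le(1-1/e)\Psi(P_k)$. Otherwise $P_{k+1}$ is a proper face of $P_k$. The first case occurs at most $2.2\cdot4d\log H$ times, and the second at most $d$ times.
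\end{proof}

The proof only needs each cut to remove a fixed fraction of the volume. At the cost of a constant factor, the centroid may therefore be replaced by an approximate centroid computed by random sampling, as in \cite{BV04}.

\begin{remark}
Neither proof uses that the states are fixed in advance. Suppose that states satisfying the hypotheses arrive one at a time, that the expert acts by $\phi_0$, and that the learner keeps its weight until its action differs from the expert's. Then the same bounds hold for the total number of mistakes.
\end{remark}

\section{Optimality concerning the number of iterations}\label{sec:lower}

\begin{theorem}\label{thm:lower}
Let $\Phi=\Delta^{d-1}$ and $N=1$. There is an absolute constant $c_0>0$ such that the following hold for every randomized learner, even one that is told $R$ or $B$.
\begin{enumerate}
\item[(1)] For $d\ge2$ and $R\ge32$, there is an instance of Theorem~\ref{thm:upper}\,(1) with $\EE K\ge c_0\,d\log R$.
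\item[(2)] For $d\ge3$ and $B\ge5$, there is an instance of both Theorem~\ref{thm:upper}\,(2) and Proposition~\ref{prop:cog} with $\EE K\ge c_0\,d^2\log B$.
\item[(3)] For $d\ge3$ and $B\ge(32d)^{11}$, there is an instance in which every element of $A_1$ has size $B$ and $\EE K\ge c_0\,d^2\log B/\log d$.
\item[(4)] For $d=3$, there is an instance of the setting of \S\ref{sec:moo} in which, almost surely, $W(\PP_E,\PP_{\phi_k})\ge1$ for all $k$.
\end{enumerate}
In (1)--(3) the action set is finite, the expert's optimal action is unique, and the bounds remain true if the learner may choose any $\phi_k\in\R^d$.
\end{theorem}

Combining Theorems~\ref{thm:upper} and~\ref{thm:lower}, and using $K\ge1$ for the finitely many remaining parameters, we obtain the following.

\begin{corollary}\label{cor:tight}
Let $\Phi=\Delta^{d-1}$ and $R,B\ge d\ge3$. The optimal worst-case number of iterations for exact imitation is $\Theta(d\log R)$ in case (1) of Theorem~\ref{thm:upper}, and $\Theta(d^2\log B)$ in case (2). This holds for deterministic and for randomized learners.
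\end{corollary}

All four parts come from one construction. We hide $b$ strings of $D$ signs in the expert's weight, and arrange that an iteration discloses at most two signs on average. Further coordinates $y_1,\dots,y_m$ hold a geometric sequence, which lets vectors with small entries describe very precise thresholds. Guard actions prevent the learner from profiting by setting these coordinates incorrectly.

Let $d=1+b+m$ with $b\ge1$ and $m\ge0$. We write a weight as
\[
\phi=(y_0,x_1,\dots,x_b,y_1,\dots,y_m),
\]
and identify an action $v$ with the linear form $\phi\mapsto\phi\T v$. Let $D\ge1$; if $m=0$, we allow $D=\infty$. Let $q\ge32$ be a power of two and put $\eta:=2/q$. Choose slopes $\lambda_j>0$ for $1\le j\le D$, and define $S$, by
\begin{equation}\label{eq:slopes}
\lambda_1\ge1,\qquad\lambda_j\ge(1+5\eta)\lambda_{j+1},\qquad S:=6dq\lambda_1 .
\end{equation}
If $m\ge1$, let $Q\ge4$ be a power of two such that
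\begin{equation}\label{eq:Q}
Q^m\ge Sq^{D+1}.
\end{equation}

For $|\kappa|<1$ we define a linear form $\langle\kappa\rangle$. If $m=0$, it is $\kappa y_0$. If $m\ge1$, we require $\kappa\in Q^{-m}\Z$. The base $Q$ expansion of $|\kappa|$ then gives $\kappa=\sum_{l=1}^m\kappa_lQ^{-l}$ with integers $|\kappa_l|<Q$, and we put $\langle\kappa\rangle:=\sum_{l=1}^m\kappa_ly_l$.

For signs $c=(c_{i,j})\in\{\pm1\}^{b\times D}$ and $\sigma\in\{\pm1\}$, put
\[
p_{i,j}:=\frac12+\sum_{l<j}c_{i,l}q^{-l},\qquad
u_{i,j,\sigma}:=\lambda_j\Bigl(\sigma x_i+\bigl\langle(1-\eta)q^{-j}-\sigma p_{i,j}\bigr\rangle\Bigr).
\]
The number in angle brackets has absolute value less than $1$. For $m\ge1$ it lies in $q^{-D-1}\Z$, which is contained in $Q^{-m}\Z$ by \eqref{eq:Q}. Note that $u_{i,j,\sigma}$ depends only on $c_{i,1},\dots,c_{i,j-1}$. The guards and the action set are
\begin{align*}
G&:=\{-Sy_0\}\cup\bigl\{S\bigl(\pm(Qy_l-y_{l-1})-y_m\bigr)\bigm|1\le l\le m\bigr\},\\
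A_c&:=\{0\}\cup G\cup\{u_{i,j,-c_{i,j}}\mid1\le i\le b,\ 1\le j\le D\}.
\end{align*}
We take a single state $s$, with $X(s)=A_c$, $h$ the identity, and expert's action $0$.

\begin{lemma}\label{lem:valid}
Let $\phi_c$ have coordinates $y_0=1$, $y_l=Q^{-l}$ and $x_i=\frac12+\sum_{l=1}^Dc_{i,l}q^{-l}$. Then all entries of $\phi_c$ are positive, and $0$ is its unique maximizer on $A_c$.
\end{lemma}

\begin{proof}
Positivity is clear. At $\phi_c$ the guards have reward $-S$ or $-SQ^{-m}$, and $\langle\kappa\rangle$ takes the value $\kappa$. Moreover,
\[
c_{i,j}(x_i-p_{i,j})\ge q^{-j}\Bigl(1-\frac1{q-1}\Bigr)>(1-\eta)q^{-j},
\]
so $u_{i,j,-c_{i,j}}$ has negative reward.
\end{proof}

We take as $\phi_0$ the multiple of $\phi_c$ in $\Delta^{d-1}$. The next lemma says that each level conceals all deeper levels, at every weight.

\begin{lemma}\label{lem:hide}
Let $\phi\in\R^d$, $1\le i\le b$ and $1\le j\le D$. Let $w$ be the $\succ_\phi$-greatest element of $G\cup\{u_{i,j,+1},u_{i,j,-1}\}$. Then $w\succ_\phi0$, and $w\succ_\phi u_{i,j',\sigma}$ for all $j'>j$ and both signs $\sigma$. Moreover, $\phi\T w>0$ unless $y_0=x_i=0$.
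\end{lemma}

\begin{proof}
Put $\bar y:=\max\{y_0,0\}$ and
\[
E:=\max\bigl\{0,\,-y_0,\,|Qy_1-y_0|,\dots,|Qy_m-y_{m-1}|\bigr\},\qquad
\mu:=|x_i-p_{i,j}\bar y|+q^{-j}\bar y .
\]
We have $|y_0-\bar y|\le E$. By induction on $l$,
\begin{equation}\label{eq:scale}
|y_l-Q^{-l}\bar y|\le2E/Q\le E/2\qquad(1\le l\le m).
\end{equation}
Hence the value of $\langle\kappa\rangle$ at $\phi$ differs from $\kappa\bar y$ by at most $2dE$, also when $m=0$. For $j'>j$ we have $|p_{i,j'}-p_{i,j}|+q^{-j'}\le\sum_{l\ge j}q^{-l}\le(1+\eta)q^{-j}$. It follows that
\begin{align}
\max_\sigma\phi\T u_{i,j,\sigma}&\ge\lambda_j\bigl((1-\eta)\mu-2dE\bigr),\label{eq:now}\\
\phi\T u_{i,j',\sigma}&\le\lambda_{j+1}\bigl((1+\eta)\mu+2dE\bigr)\qquad(j'>j).\label{eq:later}
\end{align}

\emph{Case 1: $\mu>dqE$.} Then $2dE<\eta\mu$. So the right side of \eqref{eq:now} exceeds $\lambda_j(1-2\eta)\mu>0$, while that of \eqref{eq:later} is less than $\lambda_{j+1}(1+2\eta)\mu$. Since $\eta\le1/10$, we have $(1+5\eta)(1-2\eta)\ge1+2\eta$. The claims follow from \eqref{eq:slopes}.

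\emph{Case 2: $\mu\le dqE$ and $E>0$.} The right side of \eqref{eq:later} is at most $\lambda_1(dq+4d)E<2dq\lambda_1E$. If $E=-y_0$, the guard $-Sy_0$ has reward $SE$. Otherwise some guard has reward $S(E-y_m)$. By \eqref{eq:scale} and \eqref{eq:Q},
\[
S(E-y_m)\ge SE/2-q^{-D-1}\bar y\ge SE/2-\mu\ge(3dq\lambda_1-dq)E .
\]
In both cases some guard has reward at least $2dq\lambda_1E>0$, and the claims follow.

\emph{Case 3: $\mu=E=0$.} Then $x_i=y_0=\dots=y_m=0$, and all the actions in the statement have reward $0$. The first entry of the guard $-Sy_0$ is $-S$. The first entries of $0$ and of $u_{i,j',\sigma}$ are at least $-\lambda_1>-S$. So this guard beats them lexicographically.
\end{proof}

\begin{lemma}\label{lem:reveal}
Let the signs $c_{i,j}$ be independent and uniform, and let a learner choose weights in $\R^d$.
\begin{enumerate}
\item[(a)] If $D<\infty$, then $\EE K\ge1+bD/2$.
\item[(b)] If $b=1$, $m=0$ and $D=\infty$, then almost surely every answer to a non-zero weight has positive reward.
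\end{enumerate}
\end{lemma}

\begin{proof}
We compute the solver's answers while revealing the signs only as needed. Let $j_i$ be the first index for which $c_{i,j_i}$ is unrevealed; initially $j_i=1$. The revealed signs determine the two sets
\[
T_0:=\{0\}\cup G\cup\{u_{i,j,-c_{i,j}}\mid j<j_i\}\subset A_c,\qquad
T_1:=\{u_{i,j_i,\sigma}\mid j_i\le D,\ \sigma=\pm1\}.
\]
Given $\phi$, let $w$ be the $\succ_\phi$-greatest element of $T_0\cup T_1$.
\begin{itemize}
\item If $w\in T_0$, answer $w$.
\item Otherwise $w=u_{i,j_i,\sigma}$. Reveal $c_{i,j_i}$ and increase $j_i$ by one. If the revealed sign is $-\sigma$, answer $w$; we call this a \emph{hit}. If not, repeat with the new sets $T_0,T_1$.
\end{itemize}
An answer always belongs to $A_c$. By Lemma~\ref{lem:hide}, every element of $A_c$ outside $T_0\cup T_1$ is beaten by an element of $T_0\cup T_1$. So the answer is that of the solver. The same lemma shows that the answer can be $0$ only when all signs have been revealed.

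Given the learner's seed and the signs revealed so far, the next sign to be revealed is uniform. Thus it is a hit with conditional probability $1/2$.

(a) We may assume $K<\infty$ almost surely. Then all $bD$ signs are revealed, and the expected number of hits is $bD/2$. Each hit ends a different iteration with a non-zero answer, so $K$ exceeds the number of hits.

(b) Almost surely there is no infinite run of revelations without a hit, so the procedure answers every query. The answer is the greatest element of a set containing $G$ and both $u_{1,j,\pm1}$ for some $j$. Since $\phi=(y_0,x_1)$, the last assertion of Lemma~\ref{lem:hide} applies.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:lower}}]
For finite $D$, Lemma~\ref{lem:reveal}\,(a) gives a fixed $c$ with $\EE K\ge bD/2$. It remains to choose the parameters.

(1) Take $b=d-1$, $m=0$, $q=32$, $\lambda_j=2^{1-j}$ and $D=\lfloor\log_{32}R\rfloor$. The vector $32^D\phi_c$ has size $R$, and $bD=\Omega(d\log R)$.

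(2) Take $m=\lfloor d/2\rfloor$, $b=d-1-m$, $q=32$ and $\lambda_j=2^{1-j}$, so that $S=192d$. Let $Q$ be the largest power of two below $B$. Then $Q\ge4$ and $Q\ge B/2\ge\sqrt B$. Put
\[
D:=\bigl\lfloor\log_{32}\bigl(Q^m/(192d)\bigr)\bigr\rfloor-1 ,
\]
so that \eqref{eq:Q} holds. Each action is a positive multiple of a vector of size $Q+1\le B$. Except for finitely many pairs $(d,B)$, we have $D\ge1$ and $D=\Omega(d\log B)$, so $bD=\Omega(d^2\log B)$. The exceptional pairs are covered by the action set $\{0\}$ and $K\ge1$, after decreasing $c_0$.

(3) Take $b$ and $m$ as in (2). Let $q$ be the power of two in $[16d,32d)$, and put
\[
t:=\lfloor(\log_qB-8)/3\rfloor\ge1,\qquad D:=tm,\qquad Q:=q^{2t+4}.
\]
We use the integer slopes $\lambda_D:=1$ and $\lambda_j:=\lceil(1+10/q)\lambda_{j+1}\rceil$. They satisfy $\lambda_j+q/10\le(1+10/q)(\lambda_{j+1}+q/10)$. Since $10m/q<\log2$, we get
\[
\lambda_1\le(1+q/10)\,e^{10tm/q}\le q\,2^t,\qquad S\le q^32^t\le q^{t+3}.
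\]
Therefore $Sq^{D+1}\le q^{tm+t+4}\le Q^m$, which is \eqref{eq:Q}. All actions are integer vectors, with entries of absolute value at most $S(Q+1)\le q^{3t+8}\le B$. Finally, $bD=bmt=\Omega(d^2\log B/\log d)$.

(4) Use the construction in dimension $2$ with $b=1$, $m=0$, $D=\infty$, $q=32$ and $\lambda_j=2^{1-j}$. The set $A_c$ is compact, since $u_{1,j,\sigma}\to0\in A_c$. Take the action set
\[
A_c':=\{0\}\cup(\{1\}\times A_c)\subset\R^3,
\]
and let $\phi_0\in\Delta^2$ be proportional to $(0,\phi_c)$. By Lemma~\ref{lem:valid} its maximizers are $0$ and $(1,0,0)$, so the expert's action is $0$.

Draw $c$ at random. When the learner chooses $(t,\psi)\in\Delta^2$, compute the answer $w$ to $\psi$ on $A_c$ and give the learner $(1,w)$. This is the greatest element of $\{1\}\times A_c$. Almost surely its reward $t+\psi\T w$ is positive in every iteration: either $\psi=0$ and $t=1$, or Lemma~\ref{lem:reveal}\,(b) applies. So $(1,w)$ is the true answer on $A_c'$, and $W(\PP_E,\PP_{\phi_k})=\|(1,w)\|\ge1$. By Fubini's theorem, this holds almost surely for some fixed $c$.
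\end{proof}

\section{Imitation by the projected subgradient method}\label{sec:psg}

We return to the original iteration \eqref{eq:psg}. In Theorem~\ref{thm:lower}\,(4), the expert's weight lies on the boundary of the simplex and its optimum is tied. If either feature is absent, the convergence of reward values in \cite[Corollary 4.3]{KE23b} can be complemented by convergence of the actions on average, for all compact action sets.

\begin{theorem}\label{thm:psg}
Suppose that $\phi_0$ is an interior point of $\R_{>0}\Phi$, or that $0$ is the unique maximizer of $\phi_0$ on each $A_n$. Then the iteration \eqref{eq:psg} satisfies
\[
\lim_{T\to\infty}\frac{\sum_{k=1}^T\alpha_kW(\PP_E,\PP_{\phi_k})}{\sum_{k=1}^T\alpha_k}=0 .
\]
\end{theorem}

\begin{proof}
On the compact set $A:=\bigcup_nA_n$ consider the probability measures
\[
\nu_T:=\frac1{N\sum_{k\le T}\alpha_k}\sum_{k\le T}\sum_{n=1}^N\alpha_k\delta_{v_n(\phi_k)} .
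\]
By \eqref{eq:W} and weak compactness, it suffices to show that every weak limit point $\nu$ is $\delta_0$. Let $\bar v$ be the mean of $\nu$. For $\psi\in\Phi$, non-expansiveness of the projection and $F(\phi_k)\ge0$ give
\[
\|\phi_{k+1}-\psi\|^2\le\|\phi_k-\psi\|^2+2\alpha_k\psi\T\xi(\phi_k)+\alpha_k^2\|\xi(\phi_k)\|^2 .
\]
Sum over $k\le T$ and divide by $\sum_{k\le T}\alpha_k$. Since $\xi$ is bounded, $\alpha_k\to0$ and $\sum_k\alpha_k=\infty$, we obtain $\psi\T\bar v\ge0$ for all $\psi\in\Phi$.

As $\phi_0\T v\le0$ on $A$, it follows that $\phi_0\T v=0$ for $\nu$-almost every $v$. If the maximizers are unique, this already gives $\nu=\delta_0$.

Otherwise, the linear form $\psi\mapsto\psi\T\bar v$ is non-negative on $\R_{>0}\Phi$ and vanishes at the interior point $\phi_0$. Hence $\bar v=0$. Every $v\in A$ with $\phi_0\T v=0$ satisfies $0\le_{\dic}v$. So the first coordinate is $\nu$-almost surely non-negative and has mean zero, and thus vanishes almost surely. The same argument then applies to the second coordinate, and so on. Therefore $\nu=\delta_0$.
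\end{proof}

When both features are present, \eqref{eq:psg} can fail on an instance that Algorithm~\ref{alg:cut} solves in a bounded number of iterations.

\begin{proposition}\label{prop:fail}
Let $\Phi=\Delta^2$, $N=1$, $h(X(s^{(1)}))=\{0,(1,1,-1),(1,-1,1)\}$ and $\phi_0=(0,\frac12,\frac12)$. Suppose that $\alpha_k\le1/3$ for all $k$. Then for almost every $\phi_1\in\Phi$ whose first entry is at most $1/3$, the iteration \eqref{eq:psg} has $W(\PP_E,\PP_{\phi_k})=\sqrt3$ for all $k$.
\end{proposition}

\begin{proof}
The three actions tie at $\phi_0$, so the expert's action is $0$. Write $\phi_k=(t_k,u_k,w_k)$. Suppose that $t_k\le1/3$ and $u_k\neq w_k$, say $u_k>w_k$. The solver returns $(1,1,-1)$, and $u_k\ge1/3\ge\alpha_k$.

The projection of $(t_k-\alpha_k,u_k-\alpha_k,w_k+\alpha_k)$ onto $\Delta^2$ adds a number $\theta$ to each entry and takes positive parts, where $\theta$ makes the sum equal to $1$. This sum is at most $1$ for $\theta=0$ and at least $1$ for $\theta=\alpha_k/3$. So $0\le\theta\le\alpha_k/3$. Hence $t_{k+1}\le t_k$ and $u_{k+1}-w_{k+1}=u_k-w_k-2\alpha_k$. The case $u_k<w_k$ is symmetric.

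Thus, if $u_1-w_1$ avoids the countably many sums $2\sum_{j<k}\pm\alpha_j$, then $u_k\ne w_k$ for all $k$. The solver then always returns an action of norm $\sqrt3$.
\end{proof}

\section{Related work}\label{sec:related}

\subsection*{Finite termination in inverse optimization}
The closest results are Kitaoka's. For finitely many extreme actions and a unique optimal action, \cite{Kit24} proves exact imitation after $O(\gamma^{-2})$ subgradient steps, where $\gamma$ is a margin. In \cite{Kit26a}, $\gamma$ is bounded from below for integer programs. For totally unimodular constraints the resulting count has order $N^2d^{d+1}4^{d-1}$, up to factors depending on the step size and on norms. That paper also shows that $\gamma$ can be exponentially small, which limits those analyses but is not a lower bound for all learners. The mistake bounds of \cite{Kit26b} improve the dependence on $\gamma$ to $\gamma^{-1}\log\gamma^{-1}$, again under uniqueness. Parts (1)--(3) of Theorem~\ref{thm:lower} hold under uniqueness too.

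Oki and Sakaue \cite{OS26} use centroids to obtain regret $O(d\log d)$ for M-convex action sets. Horizon-independent regret is now known for general action sets \cite{CGG26,Sak26}. These general bounds concern reward values and do not imply that the actions coincide.

\subsection*{Cutting plane methods and exact learning}
Exact computation over rational polyhedra with polynomially many oracle calls goes back to Gr\"otschel, Lov\'asz and Schrijver \cite{GLS88}; see also \cite{DVZ22}. Jiang \cite{Jia22} minimizes a convex function having an integer minimizer of size $R$ with $O(d\log(dR))$ separation calls in exponential time. We take from that work the idea of following volume and lattice together through drops in dimension. A minimizer of $F$ need not imitate the expert, and Lemmas~\ref{lem:cut} and~\ref{lem:witness} are what close this gap.

Maass and Tur\'an \cite{MT94} learn a halfspace over a grid of side $B$ from $O(d^2\log(dB))$ counterexamples. For integer actions with a unique optimum, an upper bound of that order follows from their method and a margin estimate. Theorem~\ref{thm:upper} also covers ties, imitating sets with empty interior, and actions that are not integer vectors.

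\subsection*{Lower bounds}
The order $\Omega(d^2\log B)$ is known for learning halfspaces when an adversary selects the counterexamples \cite{MT94}. Here the answer must be the optimal element of a fixed action set, so the later information has to be concealed at every weight. Nested pieces with decreasing slopes are due to Nemirovski and Yudin \cite{NY83}, and the reduction to guessing a string follows Braun, Guzm\'an and Pokutta \cite{BGP17}. Part (1) of Theorem~\ref{thm:lower} is a homogeneous version of their arguments. Parts (2) and (3) add the guarded coordinates $y_l$, and part (4) adds a lexicographic tie.

\section{Conclusion}

\subsection*{Intention learning concerning action}
The question of finite termination in \cite{KE23b} has a negative answer as posed, both for the subgradient method and for every other learner. The answer becomes positive, with arbitrary ties, once the expert's weight is rational, or the directions of the action sets and the polyhedron $\Phi$ have bounded size. In these cases Algorithm~\ref{alg:cut} reaches the three conditions of Proposition~\ref{prop:KE}.

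\subsection*{Intention learning concerning the number of iterations}
Corollary~\ref{cor:tight} determines the number of iterations up to a constant factor when $R,B\ge d$. We have not determined it for constant $R$ or $B$. For integer-valued objectives of large range, a factor $\log d$ separates our bounds, and Theorem~\ref{thm:lower}\,(3) says nothing about $0/1$-valued objectives. Finally, we have counted runs of the solver. We do not know whether the bound of Theorem~\ref{thm:upper}\,(1) can be attained with polynomial time between runs.

\end{document}
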